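# An Exact Criterion for Myopic Optimality in Inventory Control with a Partially Observed Modulation Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study periodic review inventory control with integer stock levels when demand is driven by a partially observed Markov chain with $N$ states. Malladi, Erera and White proved that, with no reorder cost, an attainability condition (AC) is sufficient for the myopic base stock policy to be optimal from every belief and inventory level. We give a condition that is necessary and sufficient, for every horizon of at least two periods and every discount factor in $(0,1)$. Under backlogging or lost sales it consists of a boundary attainability condition (BAC), which is a finite linear system, and $N$ inequalities at the vertices of the belief space. AC is necessary in nondegenerate models whose belief updates preserve the order of the base stock levels, but it fails on an open set of models in which the myopic policy is optimal. BAC alone is equivalent to continuity of the myopic cost in the belief. No terminating test can replace the vertex inequalities in general, because infinite horizon myopic optimality is undecidable for $N=10$. For backlogging with reorder cost $K$, the same criterion determines when the myopic level is a lower bound on an optimal order-up-to level for all $K>0$.

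## 1 Introduction

We study a single item whose demand depends on a hidden Markov chain, called the modulation process. The decision maker sees past demands and additional observation data (AOD), forms a belief about the hidden state, and places an order that arrives at once. The myopic policy orders up to the level that minimizes the expected cost of the current period.

The main result of Malladi, Erera and White [11, Proposition 1] is that this policy is optimal under AC. That condition requires that, at every belief and after every observation, the stock left over from the myopic level is at most the next myopic level. When AC fails, they bound the loss and find it to be small in experiments. This leaves open when the loss is zero. We answer that question, and the paper is organized as follows.

In Section 2 we describe the model and introduce BAC. It imposes attainability only at beliefs where two adjacent stock levels have the same single period cost.

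In Section 3 we prove the main result. For a positive discount factor and at least two periods, the myopic policy is optimal from all states if and only if BAC holds and ordering less is unprofitable at finitely many beliefs. For convex dynamics, which include backlogging and lost sales, it suffices to try one unit less at each of the $N$ vertices. The result contains the optimality statement of [11] and yields a critical discount factor. For dynamics in which demand cannot add stock, we reduce the criterion to a finite form in two classes of ordered models. We then show that no such reduction exists in general.

In Section 4, for the same dynamics, we show that the myopic cost is continuous in the belief exactly when BAC holds. It is then concave, and better observations cannot raise it, even if the policy is suboptimal. We also bound the loss by a linear program.

In Section 5 we treat backlogging with a reorder cost. Section 6 concludes, and the Appendix contains the proofs.

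### 1.1 Literature Review

#### 1.1.1 The $K=0$ case

Attainability is due to Veinott [19]. Sufficient conditions for myopic optimality were developed for adaptive demand models by Lovejoy [6], for observed modulation by Song and Zipkin [17], and for customer arrival information by Martínez-de-Albéniz and Lago [12]. For hidden modulation, Treharne and Sox [18] established the optimality of belief-dependent base stock policies. Bishop and White [1] study structural results like those of [11] in a wider class of partially observed Markov decision processes (POMDPs). Lovejoy [8] bounds the loss of myopic policies, and Levi et al. [4] give a 2-approximation for correlated demand.

The closest exact result that we know is that of Lu, Song and Regan [9]. They give a necessary and sufficient condition for myopic optimality in a finite horizon model with martingale forecast updates. When costs are smooth, the single period derivative vanishes at the myopic level, so any chance of overshooting favors a smaller order. We use this first-order idea at beliefs where two levels tie. With integer stock levels it does not apply at other beliefs, and attainability ceases to be necessary. The main work here is to show that the remaining continuum of beliefs is controlled by finitely many of them.

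Several of our tools have precedents. Following one unit of stock is the viewpoint of Muharremoglu and Tsitsiklis [13]. Lovejoy [5] proved convexity of optimal stopping regions in POMDPs, and Krishnamurthy [3] discusses the case in which the myopic stopping region is invariant under belief updates. We need convexity for a fixed policy that is not known to be optimal. White and Harrington [21] linked concavity of a policy's cost to the value of information, and Lovejoy [7] derived bounds from finite sets of beliefs. Madani, Hanks and Condon [10] used probabilistic automata to prove undecidability for POMDPs. Detecting an accepted word through a sum over all words follows Kiefer [2].

#### 1.1.2 The $K>0$ case

Scarf [15] proved the optimality of $(s,S)$ policies. Veinott and Wagner [20] bounded their parameters using the single period cost, and [11] extends these bounds to hidden modulation under AC. We find the exact hypothesis under which the lower bound on $S$ holds for all $K>0$.

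## 2 Problem Description and Preliminary Results

### 2.1 Problem Definition

The modulation process has states $1,\dots,N$. An observation $o=(d,z)$ consists of a demand and an AOD value and ranges over a finite set. Let $P_{ij}(o)$ be the probability of observing $o$ and moving to state $j$ from state $i$. Demand values that can never occur are discarded.

Beliefs are row vectors in the simplex $X$, whose vertices are $e_1,\dots,e_N$. The probability of $o$ and the updated belief are
$$\sigma(o,x)=xP(o)\mathbf 1,\qquad \lambda(o,x)=xP(o)/\sigma(o,x).$$
Statements about $\lambda(o,x)$ always presume $\sigma(o,x)>0$.

At inventory level $s\in\mathbb Z$ the decision maker selects an integer $y\ge s$, pays $c(y,d)$, and moves to $f(y,d)\in\mathbb Z$. As in [11], $f$ is non-decreasing in $y$, and $c$ is convex in $y$ and tends to infinity as $|y|\to\infty$. By adding a constant we take $c\ge0$. The discount factor is $\beta\in[0,1)$. There is no reorder cost until Section 5.

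The standard examples have nonnegative integer demand and the newsvendor cost $p(d-y)^++h(y-d)^+$ with $p,h>0$. Their dynamics are $f=y-d$ (backlogging) or $f=(y-d)^+$ (lost sales).

Let $L(x,y)=\sum_o\sigma(o,x)c(y,d)$, and let $s^*(x)$ be its smallest minimizer. The *myopic policy* selects $\max\{s,s^*(x)\}$. For $1\le n\le\infty$, let $v_n^U(x,s)$ be its expected discounted cost over $n$ periods, and let $v_n(x,s)$ be the optimal cost. Put $v_0=v_0^U=0$. We call the myopic policy *$n$-optimal* if $v_n^U(x,s)=v_n(x,s)$ for all $x$ and $s$.

We extend all cost functions to vectors $x\ge0$ by positive homogeneity. For finite $n$, the optimality equation [16] then reads
$$v_n(x,s)=\min_{y\ge s}\Big\{L(x,y)+\beta\sum_o v_{n-1}\big(xP(o),f(y,d)\big)\Big\}.\tag{1}$$

The condition of [11] is the following.

**Attainability Condition (AC).** $f(s^*(x),d)\le s^*(\lambda(o,x))$ for all $x\in X$ and $o=(d,z)$.

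### 2.2 Marginal Cost Analysis

Define column vectors $g_y$ by $xg_y=L(x,y+1)-L(x,y)$. They are non-decreasing in $y$, and
$$y<s^*(x)\iff xg_y<0.$$
Put
$$a=\min_i s^*(e_i),\qquad b=\max_i s^*(e_i),\qquad Y=\{a,\dots,b-1\}.$$
Then $a\le s^*(x)\le b$ for all $x\in X$. Throughout, we assume
$$f(b,d)\le b\quad\text{for all }d.\tag{A}$$
The standard examples satisfy (A). So does every model satisfying AC, as one sees by applying AC at a strictly positive belief with $xg_{b-1}<0$.

The cost of selecting $y$ now and acting myopically afterwards is
$$G_n(x,y)=L(x,y)+\beta\sum_o v^U_{n-1}\big(xP(o),f(y,d)\big).$$
Define
$$D_n(x,y)=G_n(x,y+1)-G_n(x,y),\qquad m_n(x,y)=v_n^U(x,y+1)-v_n^U(x,y),$$
$$R_n(x,y)=\sum_{u=y}^{s^*(x)-1}D_n(x,u).$$
For $y<s^*(x)$, the quantity $R_n(x,y)$ is the saving from ordering up to $y$ instead of $s^*(x)$ once. For other $y$ it is zero. When $n=\infty$ we use the differences only for $y<b$. By (A) they are finite and are the limits of their finite horizon versions.

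**Lemma 1.** *For $n\ge1$,*
$$m_n(x,y)=\mathbf 1\{xg_y\ge0\}\,D_n(x,y),\qquad D_n(x,y)=xg_y+\beta\sum_o\sum_{u=f(y,d)}^{f(y+1,d)-1}m_{n-1}(xP(o),u).\tag{2}$$
*Moreover, $m_n(x,y)\ge(xg_y)^+$, and $m_n$, $D_n$ and $R_n$ are non-decreasing in $n$. The difference $D_n(x,y)-xg_y$ is a power series in $\beta$ with nonnegative coefficients and no constant term.*

**Lemma 2.** *Let $\rho_n=\sup_{x\in X,\,y}R_n(x,y)$. For all $x\in X$ and all $s$,*
$$v_n(x,s)+R_n(x,s)\le v_n^U(x,s)\le v_n(x,s)+\frac{\rho_n}{1-\beta}.$$
*In particular, the myopic policy is $n$-optimal if and only if $R_n\le0$ everywhere.*

### 2.3 Definition of the Boundary Attainability Condition (BAC)

An *arc* from $y<b$ to $u\in Y$ is a triple $\alpha=(y,o,u)$ with $f(y,d)\le u<f(y+1,d)$. Under backlogging this means $u=y-d$. Let $\mathcal A_y$ be the set of arcs from $y$, and put
$$q_\alpha=P(o)g_u.$$
For $y<b$, only arcs contribute to the sum in (2), because (A) holds and $m_{n-1}(\cdot,u)=0$ for $u<a$.

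**Boundary Attainability Condition (BAC).** For all $y\in Y$, $\alpha\in\mathcal A_y$ and $x\in X$,
$$xg_y=0\ \Longrightarrow\ xq_\alpha\le0.$$

Thus, if one more unit leaves today's expected cost unchanged, that unit must not be strictly unwanted tomorrow. BAC involves neither $\beta$ nor $n$.

**Lemma 3.** *BAC holds if and only if, for every $y\in Y$ and $\alpha\in\mathcal A_y$, there is a real number $\theta_\alpha$ with*
$$q_\alpha\le\theta_\alpha g_y\quad\text{componentwise}.\tag{3}$$
*In that case call $\alpha$* preserving *if one can take $\theta_\alpha\ge0$, and* reversing *otherwise. It is reversing if and only if $g_y(i)<0<q_\alpha(i)$ for some $i$.*

Checking BAC therefore requires solving $N$ inequalities in one unknown for each arc.

## 3 When the Myopic Policy Is Optimal

### 3.1 Main Result

For $y\in Y$, let $E_y$ consist of $e_1,\dots,e_N$ and the beliefs
$$\frac{g_y(j)e_i-g_y(i)e_j}{g_y(j)-g_y(i)}\qquad\text{with }g_y(i)<0<g_y(j).$$
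The latter are the points where the hyperplane $xg_y=0$ crosses an edge of $X$. Let $E=\{e_1,\dots,e_N\}\cup\bigcup_{y\in Y}E_y$.

**Proposition 1.** *Assume* (A)*, and let $0<\beta<1$ and $2\le n\le\infty$.*

*(a) The myopic policy is $n$-optimal if and only if BAC holds and*
$$R_n(x,y)\le0\qquad\text{for all }x\in E\text{ and }y<s^*(x).\tag{4}$$

*(b) If $f$ is convex in $y$, the myopic policy is $n$-optimal if and only if BAC holds and*
$$G_n\big(e_i,s^*(e_i)\big)\le G_n\big(e_i,s^*(e_i)-1\big),\qquad i=1,\dots,N.\tag{5}$$

*(c) If BAC fails, there is an inventory level at which the myopic policy is strictly suboptimal on a nonempty relatively open set of beliefs.*

Under AC, the sum in (2) vanishes for $y<s^*(x)$, so $R_n\le0$ everywhere. The optimality statement of [11] is therefore the case in which the criterion holds because no overshoot ever occurs.

The proof rests on an explicit formula for $m_n$. Let $W_y$ be the set of paths of preserving arcs that start at $y$. For $w\in W_y$, let $|w|$ be its length, $u(w)$ its last level, and $P_w$ the product of its matrices $P(o)$ in order. The empty path is included, with $P_w=I$ and $u(w)=y$.

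**Lemma 4.** *Assume BAC. For $y\in Y$,*
$$m_n(x,y)=\sum_{w\in W_y,\ |w|<n}\beta^{|w|}\big(xP_wg_{u(w)}\big)^+.\tag{6}$$
*Hence $m_n(\cdot,y)$ and $D_n(\cdot,y)$ are convex for every $y<b$. Also, $D_n(x,y)=0$ whenever $y\in Y$ and $xg_y=0$.*

With $y_i=s^*(e_i)-1$, inequality (5) reads
$$\beta\sum_{(y_i,o,u)\in\mathcal A_{y_i}}m_{n-1}\big(e_iP(o),u\big)\le-g_{y_i}(i).\tag{7}$$
By (6), this is an explicit inequality in the problem data.

**Corollary 1.** *For $2\le n\le\infty$ there is $\beta_n\in[0,1]$ such that the myopic policy is $n$-optimal exactly for the discount factors $\beta\le\beta_n$. The sequence $\beta_n$ is non-increasing, with limit $\beta_\infty$. All these numbers are positive if BAC holds, and all are zero otherwise.*

**Example 1.** Consider backlogging with $h=p=1$, demand values $1,2,3$, and no AOD. The modulation process alternates between two states, and its phase is hidden. For a parameter $0<\delta<1/2$, the next demand has distribution
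$$\big(\tfrac35,\,0,\,\tfrac25\big)\text{ in state 1},\qquad\big(\tfrac14,\,\tfrac14-\tfrac\delta2,\,\tfrac12+\tfrac\delta2\big)\text{ in state 2}.$$
Then $g_1=(\frac15,-\frac12)^\top$, $g_2=(\frac15,-\delta)^\top$, $s^*(e_1)=1$ and $s^*(e_2)=3$. AC fails for every $\delta$: at $e_2$ a unit demand leaves two units, while the next myopic level is one.

The only arc goes from $y=2$ to $u=1$ with $d=1$, and $q_\alpha=(-\frac3{10},\frac1{20})^\top$. The belief with $xg_2=0$ is proportional to $(\delta,\frac15)$, so BAC means $\delta\ge1/30$. Inequality (7) means $\beta/20\le\delta$. For all $n\ge2$,
$$\beta_n=\begin{cases}0,&\delta<1/30,\\ 20\delta,&1/30\le\delta<1/20,\\ 1,&\delta\ge1/20.\end{cases}$$
Thus neither part of the criterion can be omitted.

For $\delta>1/20$, both inequalities are strict even at $\beta=1$. Small perturbations of the matrices $P(o)$ preserve them, the set of arcs, and the failure of AC. Hence there is an open set of models in which AC fails and the myopic policy is optimal for all horizons and discount factors.

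### 3.2 AC Analysis

In the rest of the paper we strengthen (A) to
$$f(y,d)\le y\quad\text{for all }y\ge a\text{ and all }d.\tag{A$'$}$$
This says that demand cannot add stock, and it holds in the standard examples.

A model is *nondegenerate* if $L(x,\cdot)$ has a unique minimizer at each of the finitely many beliefs $e_i$ and $\lambda(o,e_i)$. For newsvendor costs this excludes only finitely many values of $p/(p+h)$.

A model is *order preserving* if
$$s^*(e_j)<s^*(e_i)\ \Longrightarrow\ s^*(\lambda(o,e_j))\le s^*(\lambda(o,e_i))$$
whenever both updates are defined. It is *order reversing* if the same holds with $\ge$ in the conclusion.

Static modulation is order preserving, since $\lambda(o,e_i)=e_i$. So is any model in which $s^*$ is non-decreasing under first order stochastic dominance and all $2\times2$ minors of each $P(o)$ are nonnegative. In such a model $\lambda(o,e_i)$ increases with $i$ in the likelihood ratio order, and hence stochastically.

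**Proposition 2.** *Assume* (A′)*, and let $0<\beta<1$ and $2\le n\le\infty$.*

*(a) In a nondegenerate, order preserving model, AC, BAC and $n$-optimality of the myopic policy are equivalent.*

*(b) In an order reversing model with $f$ convex in $y$, the myopic policy is $n$-optimal if and only if BAC holds and*
$$\beta\sum_{\alpha\in\mathcal A_{y_i}}q_\alpha(i)^+\le-g_{y_i}(i),\qquad i=1,\dots,N.$$

*(c) Let $N=2$ and $P_{ij}(o)=P_{ij}\,r_j(o)$, with transition matrix $P$ and observation probabilities $r_j(o)$. The model is order preserving if $P_{11}+P_{22}\ge1$ and order reversing if $P_{11}+P_{22}\le1$.*

In the classes (a) and (b), optimality for two periods therefore implies optimality for every horizon.

**Example 2.** Consider backlogging with $h=p=1$, static modulation, no AOD, and demand in $\{0,1\}$. Let the probability of zero demand be $3/4$ in state 1 and $1/4$ in state 2. Then $g_0=(\frac12,-\frac12)^\top$, and the only arc has $q_\alpha=(\frac38,-\frac18)^\top$. BAC fails at $x=(\frac12,\frac12)$, so the myopic policy is not $n$-optimal for any $\beta>0$ and $n\ge2$. Static modulation thus does not imply AC, contrary to a remark in [11, Section 1.1.1].

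In two-state static models, the failure typically reaches every interior prior.

**Corollary 2.** *Consider a nondegenerate static model with $N=2$, backlogging, newsvendor costs and $0<\beta<1$. Suppose all observation probabilities $r_j(o)$ are positive, and two of the numbers $\log(r_1(o)/r_2(o))$ have opposite signs and an irrational quotient. If AC fails, then $v_\infty^U(x,s)>v_\infty(x,s)$ for every $s$ and every $x\notin\{e_1,e_2\}$.*

### 3.3 Limits of Finite Tests

For $n=\infty$, inequality (7) contains an infinite series. The next result shows that no criterion can remove this feature by means of a terminating computation.

**Proposition 3.** *Fix a rational $\beta\in(0,1)$. It is undecidable, given rational matrices $P(o)$, whether the myopic policy is $\infty$-optimal. This holds even for backlogging models that satisfy BAC and have $N=10$, $h=p=1$, demand in $\{0,1\}$, and seven AOD values.*

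In these models, a failure of (7) is always detected by a finite partial sum. The optimal instances therefore cannot be recursively enumerated. Every sufficient condition that an algorithm can verify must miss some of them.

## 4 When the Myopic Policy Need Not Be Optimal

### 4.1 Continuity and Concavity of $v^U$

It is observed in [11] that $v_n^U$ can be discontinuous in the belief when AC fails, so better observations need not help. BAC determines when this happens.

Say that a model $P'$ *refines* $P$ if
$$P(d,z)=\sum_{z'}Q(z\mid d,z')\,P'(d,z')$$
for some stochastic kernel $Q$. The AOD of $P$ is then a noisy version of that of $P'$.

**Proposition 4.** *Assume* (A′)*, and let $0<\beta<1$ and $2\le n\le\infty$.*

*(a) BAC holds if and only if $v_n^U(\cdot,s)$ is continuous on $X$ for every $s$.*

*(b) If BAC holds, every $v_n^U(\cdot,s)$ is concave, and the myopic cost in any refinement of the model is at most $v_n^U$.*

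*(c) If the model is nondegenerate and BAC fails, some $v_n^U(\cdot,s)$ is not concave. For some prior, a free signal about the initial modulation state then strictly increases the expected cost of the myopic policy.*

The discontinuity reported in [11, Example 3] therefore implies that the myopic policy in that example is not $n$-optimal for any $\beta>0$ and $n\ge2$.

### 4.2 An Upper Bound on $v^U-v$

Let $\varepsilon^*$ be the minimum of $\sum_{y\in Y}\varepsilon_y$ over nonnegative variables $(\kappa_y,\varepsilon_y)_{y\in Y}$, subject to
$$xg_y+\beta\sum_{\alpha=(y,o,u)\in\mathcal A_y}\Big[\kappa_u(xq_\alpha)^++\varepsilon_u\,\sigma(o,x)\Big]\le\kappa_y(xg_y)^++\varepsilon_y\tag{8}$$
for all $y\in Y$ and $x\in E_y$. This linear program has $2(b-a)$ variables and at most $(b-a)N^2$ constraints of the form (8).

**Proposition 5.** *Assume* (A′)*. The program is feasible, and for all $n$, $x\in X$ and $s$,*
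$$0\le v_n^U(x,s)-v_n(x,s)\le\frac{\varepsilon^*}{1-\beta}.$$
*AC implies $\varepsilon^*=0$. Under the hypotheses of Proposition 2(a) or 2(b), $\varepsilon^*=0$ if and only if the myopic policy is $n$-optimal.*

The condition $\varepsilon^*=0$ is thus a finite sufficient condition that is strictly weaker than AC. For instance, Example 1 is order reversing, so our bound is zero when $\delta\ge1/20$. The infinite horizon bound of [11, Proposition 6] is $1/(5(1-\beta))$ there. We do not claim that our bound is the smaller one in every model.

## 5 Reorder Cost Case

Assume backlogging with nonnegative integer demand, and charge $K\ge0$ for each order. Let $v_n^K$ be the optimal cost, and put
$$J_n^K(x,y)=L(x,y)+\beta\sum_o v^K_{n-1}\big(xP(o),y-d\big).$$
By $K$-convexity [15], [11, Proposition 7], an $(s,S)$ rule is optimal, and any minimizer of $J_n^K(x,\cdot)$ can serve as $S$.

Let $\overline S(x)$ be the least $y\ge s^*(x)$ with $L(x,y)\ge L(x,s^*(x))+\beta K$. Under AC, [11, Proposition 8] gives $s^*(x)\le S\le\overline S(x)$.

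**Proposition 6.** *Under backlogging, for $0<\beta<1$ and $2\le n\le\infty$, the following are equivalent.*

*(i) BAC and* (5) *hold.*

*(ii) For every $K>0$ and $x\in X$, the function $J_n^K(x,\cdot)$ has a minimizer $S$ with $s^*(x)\le S\le\overline S(x)$.*

## 6 Conclusions

We have replaced the sufficient condition of [11] by a necessary and sufficient one. Attainability is indispensable where two stock levels tie. Elsewhere some overshoot can be tolerated, and for convex dynamics the admissible amount is decided at the vertices of the belief space. The boundary condition also governs the continuity of the myopic cost, and the full criterion governs the lower bound on $S$ under backlogging.

Our criterion concerns optimality from all initial states. Apart from Corollary 2, we have not characterized optimality from a single prior. We have also not found the exact hypothesis for the lower bound in [11] on the reorder point.

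## Appendix

### A1 Proofs of Results in Section 2

**Proof of Lemma 1.** The identity $v_n^U(x,s)=G_n(x,\max\{s,s^*(x)\})$ gives the first formula in (2). The second follows by telescoping $v_{n-1}^U(xP(o),\cdot)$ between $f(y,d)$ and $f(y+1,d)$.

Since $m_0=0$, we have $m_1=(xg_y)^+$. The recursion is monotone in $m_{n-1}$, and its indicator depends on neither $n$ nor $\beta$. The other claims follow by induction and passage to the limit. ∎

**Proof of Lemma 2.** If $s<s^*(x)$, ordering nothing and then acting myopically costs $G_n(x,s)=v_n^U(x,s)-R_n(x,s)$. Otherwise $R_n(x,s)=0$. This proves the first inequality.

For the second, let $k\le n$ be finite. Since $m_k\ge0$ and $R_k\le R_n$, for all $y\ge s$ we have
$$v_k^U(x,s)\le v_k^U(x,y)=G_k(x,y)+R_k(x,y)\le G_k(x,y)+\rho_n.$$
Minimize over $y$ and compare with (1). Induction gives
$$v_k^U\le v_k+\rho_n(1+\beta+\dots+\beta^{k-1}).$$
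For $n=\infty$, nonnegativity of costs gives $v_k\le v_\infty$ and $v_k^U\uparrow v_\infty^U$, which completes the proof. ∎

**Proof of Lemma 3.** By Farkas' lemma, (3) has a solution if and only if no $x\ge0$ satisfies $xg_y=0$ and $xq_\alpha>0$.

An index with $g_y(i)<0<q_\alpha(i)$ forces $\theta_\alpha<0$. Conversely, suppose (3) holds with $\theta_\alpha<0$ and there is no such index. Then $q_\alpha(i)\le0$ where $g_y(i)<0$, and (3) gives the same where $g_y(i)\ge0$. So $\theta_\alpha=0$ also works. ∎

### A2 Proofs of Results in Section 3

**Proof of Lemma 4.** Let $\psi_n(x,y)$ be the right side of (6). Then $\psi_0=0$ and
$$\psi_n(x,y)=(xg_y)^++\beta\sum_{(y,o,u)\text{ preserving}}\psi_{n-1}(xP(o),u).$$
If $xg_y\le0$, then $xP(o)g_u\le0$ along each preserving arc, by (3). Repeating this along paths gives
$$xg_y\le0\ \Longrightarrow\ \psi_n(x,y)=0.\tag{9}$$

Assume $m_{n-1}=\psi_{n-1}$ at all levels in $Y$. If $xg_y<0$, then $m_n(x,y)=0=\psi_n(x,y)$.

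If $xg_y\ge0$, each reversing arc satisfies $xP(o)g_u\le\theta_\alpha xg_y\le0$. By (9) it contributes nothing to (2). The remaining terms sum to $\psi_n(x,y)$. This proves (6) for finite $n$, and the case $n=\infty$ follows in the limit.

Every term of (6) is convex in $x$, and $m_n(\cdot,y)=0$ for $y<a$. Convexity of $D_n(\cdot,y)$ follows from (2). Finally, if $y\in Y$ and $xg_y=0$, then $D_n(x,y)=m_n(x,y)=0$ by (2) and (9). ∎

**Proof of Proposition 1.** We begin with (c). Suppose $\bar x g_y=0$ and $\bar xq_\alpha>0$, where $\bar x\in X$, $y\in Y$ and $\alpha\in\mathcal A_y$.

Consider any $x\in X$ with $xg_y<0$. The sum defining $R_n(x,y)$ has between one and $b-a$ terms, each at least $xg_y$. Since $n\ge2$, Lemma 1 shows that the first term is at least $xg_y+\beta xq_\alpha$. Hence
$$R_n(x,y)\ge(b-a)\,xg_y+\beta\,xq_\alpha.$$
The set on which $xg_y<0$ and the right side is positive is relatively open in $X$. It contains $(1-t)\bar x+te_i$ for small $t>0$ if $s^*(e_i)=b$. Lemma 2 now gives (c).

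(a) Necessity follows from (c) and Lemma 2. For sufficiency, assume BAC and (4). For $a\le k\le b$ put
$$C_k=\{x\in X:\ xg_{k-1}\le0\le xg_k\}.$$

*The extreme points of $C_k$ lie in $E$.* Let $x$ be an extreme point whose support $I$ has at least two elements. One of the two inequalities must be tight; call its vector $g$. If both are tight, then $g_{k-1}$ and $g_k$ agree on $I$, because $g_k\ge g_{k-1}$.

Thus $x$ can be perturbed within $C_k$ in both directions along any $\xi$ supported on $I$ with $\xi\mathbf 1=\xi g=0$. Extremality forces $|I|=2$ and $g$ nonconstant on $I$. As $xg=0$, the two entries of $g$ on $I$ have opposite signs. The index of $g$ then belongs to $Y$, and $x\in E$.

*The function $R_n(\cdot,y)$ is convex on $C_k$.* If $x\in C_k$, then $s^*(x)\le k$, and $xg_u=0$ for $s^*(x)\le u<k$. Lemma 4 gives $D_n(x,u)=0$ for these $u$. Therefore
$$R_n(x,y)=\sum_{u=y}^{k-1}D_n(x,u)\qquad\text{on }C_k,$$
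and this sum is convex by Lemma 4.

By (4), $R_n(\cdot,y)\le0$ at the extreme points of $C_k$, and hence on all of $C_k$. The sets $C_k$ cover $X$, so Lemma 2 applies.

(b) Necessity again follows from (c) and Lemma 2. For sufficiency, we first show that $G_n$ is convex in $y$. If $v_{n-1}^U$ is convex and non-decreasing in $s$, then $G_n$ is convex in $y$ because $f$ is. Since $G_n(x,\cdot)$ is non-decreasing from $s^*(x)$ on, $v_n^U$ is also convex and non-decreasing. Induction and passage to the limit show that $D_n(x,y)$ is non-decreasing in $y$.

Thus (5) gives $D_n(e_i,y)\le0$ whenever $g_y(i)<0$. Fix $y<b$. Each extreme point of $\{x\in X:xg_y\le0\}$ is either such a vertex $e_i$ or satisfies $xg_y=0$. In the second case $y\in Y$, and $D_n(x,y)=0$ by Lemma 4. Convexity in $x$ gives $D_n(x,y)\le0$ whenever $y<s^*(x)$. Hence $R_n\le0$ everywhere. ∎

**Proof of Corollary 1.** By Lemma 1, each $R_n(x,y)$ is continuous and non-decreasing in $\beta$, and is nonpositive at $\beta=0$. Also $R_n\uparrow R_\infty$. Lemma 2 gives the existence, monotonicity and convergence of the $\beta_n$. If BAC fails, they vanish by Proposition 1(c).

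Assume BAC. For $y<s^*(x)$ we have $R_\infty(x,y)\le v_\infty^U(x,b)-L(x,y)$. So only finitely many of the inequalities (4) can fail at some $\beta\le1/2$. Each is strict at $\beta=0$, and hence all hold for small positive $\beta$. ∎

**Proof of Proposition 2.** (a) We know that AC implies $n$-optimality, which implies BAC. Assume BAC.

Suppose $\alpha=(y,o,u)$ is reversing. Lemma 3 gives $i$ with $g_y(i)<0<q_\alpha(i)$. Choose $j$ with $s^*(e_j)=a$. Nondegeneracy gives $g_y(j)>0$, so $q_\alpha(j)<0$ by (3). Both updates are therefore defined, and
$$s^*(e_j)\le y<s^*(e_i),\qquad s^*(\lambda(o,e_i))\le u<s^*(\lambda(o,e_j)).$$
This contradicts order preservation. Hence every arc is preserving.

Now suppose AC fails at $(x,o)$, and let $u=s^*(\lambda(o,x))$. By (A′),
$$f(a,d)\le a\le u<f(s^*(x),d)\le b.$$
There is therefore an arc $\alpha=(y,o,u)$ with $a\le y<s^*(x)$. It satisfies $0\le xq_\alpha\le\theta_\alpha xg_y$, where $\theta_\alpha\ge0$ and $xg_y<0$. It follows that $\theta_\alpha=0$, $q_\alpha\le0$ and $xq_\alpha=0$.

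Choose $i$ with $x_i>0$ and $\sigma(o,e_i)>0$. Then $q_\alpha(i)=0$, so both $u$ and $u+1$ minimize $L(\lambda(o,e_i),\cdot)$. This contradicts nondegeneracy.

(b) Assume BAC, which is necessary. Suppose a preserving arc $\alpha=(y,o,u)$ has $q_\alpha(j)>0$. Then $\theta_\alpha>0$ and $g_y(j)>0$. For $i$ with $s^*(e_i)=b$, (3) gives $q_\alpha(i)<0$. Hence
$$s^*(e_j)<s^*(e_i),\qquad s^*(\lambda(o,e_j))\le u<s^*(\lambda(o,e_i)),$$
which contradicts order reversal.

So $q_\alpha\le0$ for every preserving arc, and every nonempty path contributes zero to (6). Thus $m_{n-1}(x,u)=(xg_u)^+$, and (7) takes the stated form.

(c) If $s^*(e_1)=s^*(e_2)$, both properties hold vacuously. Otherwise label the states so that $s^*(e_1)<s^*(e_2)$. Then $g_y(1)\ge0>g_y(2)$ for $y\in Y$, so $s^*(x)$ is non-decreasing in $x_2$. The claim follows from
$$\lambda_2(o,e_2)-\lambda_2(o,e_1)=\frac{(P_{11}+P_{22}-1)\,r_1(o)\,r_2(o)}{\sigma(o,e_1)\,\sigma(o,e_2)}.\qquad∎$$

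**Proof of Corollary 2.** BAC fails by Proposition 2(a). The proof of Proposition 1(c) gives $y\in Y$ and a nonempty open interval of beliefs on which $R_\infty(\cdot,y)>0$.

Let $d_{\max}$ be the largest demand. Then $0\le a\le y<b\le d_{\max}$. Under the myopic policy, inventory never exceeds $\max\{s,b\}$. Hence a fixed, sufficiently long string of observations with demand $d_{\max}$ leaves inventory at most zero, whatever preceded it.

Each observation adds its log-likelihood ratio to the log-odds of the belief. The nonnegative integer combinations of the two given numbers are dense in $\mathbb R$. So, from any interior prior, some history of positive probability that ends with the fixed string leads to a belief in the interval. Ordering up to $y$ after that history, and acting myopically otherwise, strictly lowers the cost. ∎

**Proof of Proposition 3.** We use the following result of Rote [14, Theorem 1(a)]. Let $A_1,\dots,A_4$ be rational stochastic $7\times7$ matrices, $\pi$ a rational probability row vector, and $\eta$ a unit coordinate column vector. It is undecidable, given these data, whether some word $w\in\{1,2,3,4\}^*$ has $\pi A_w\eta>1/7$, where $A_w$ is the corresponding matrix product.

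*Construction.* Add states $\oplus,\ominus,\ast$ to the seven automaton states. Put
$$\tau=\frac1{20},\qquad\gamma=\frac{\beta\tau}4,\qquad\nu=\frac{\beta\tau\gamma}{1-4\beta\tau}.$$
Let $g$ equal $\gamma$ at the automaton states and at $\oplus$, $-1/4$ at $\ominus$, and $-\nu$ at $\ast$. The AOD values are $1,2,3,4,\#,r,\circ$. Define $B_z=P(0,z)$ as follows, with all unlisted entries zero.

- For $k=1,\dots,4$, let $B_k=\tau\,\mathrm{diag}(A_k,I_3)$.
- In $B_\#$, automaton row $j$ has $\tau\eta_j$ in column $\oplus$ and $4\tau\gamma/7$ in column $\ominus$. The three added rows have $\tau$ on the diagonal.
- In $B_r$, row $\ast$ equals $\tau\pi$ on the automaton states. The automaton rows and row $\oplus$ have $\tau$ in column $\ominus$.
- Only column $\ominus$ of $B_\circ$ is nonzero. It is chosen so that $\sum_zB_z\mathbf 1=(\mathbf 1+g)/2$.

The last choice is possible because the other matrices have total row sums at most $7\tau<3/8$, while $(\mathbf 1+g)/2\ge\frac38\mathbf 1$. With the remaining probability, demand is one, the AOD value is $\circ$, and the next state is $\ominus$.

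For $c(y,d)=|y-d|$ we obtain $g_0=g$, $a=0$ and $b=1$. There is one arc for each $B_z$.

*BAC holds.* We have $B_kg=\tau g$ and $B_\circ g\le0$. Also $B_\#g\le\tau g$, since its automaton entries are $\tau\gamma(\eta_j-\frac17)$. These six arcs are preserving.

The vector $B_rg$ equals $\tau\gamma$ at $\ast$, zero at $\ominus$, and $-\tau/4$ elsewhere. It satisfies (3) with $\theta=-(1-4\beta\tau)/\beta$, and this arc is reversing.

*The vertex inequalities.* Only $\ominus$ and $\ast$ have $s^*(e_i)=1$, and (5) is automatic at the other states. From (2),
$$D_\infty(e_\ominus,0)=-\tfrac14,\qquad D_\infty(e_\ast,0)=-\nu+\beta\tau\,m_\infty(\pi,0).$$
We evaluate $m_\infty(\pi,0)$ by (6). Paths containing $\circ$ contribute zero. Paths in $\{1,\dots,4\}^*$ contribute $\gamma/(1-4\beta\tau)$ in total. Every other path has the form $w\#w'$, with $w\in\{1,\dots,4\}^*$ and $w'\in\{1,\dots,4,\#\}^*$. It contributes
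$$(\beta\tau)^{|w|+1+|w'|}\,\gamma\,\big(\pi A_w\eta-\tfrac17\big)^+.$$
By the choice of $\nu$,
$$D_\infty(e_\ast,0)=\frac{\gamma}{1-5\beta\tau}\sum_{w\in\{1,\dots,4\}^*}(\beta\tau)^{|w|+2}\big(\pi A_w\eta-\tfrac17\big)^+.$$
By Proposition 1(b), the myopic policy is $\infty$-optimal exactly when no word has $\pi A_w\eta>1/7$. ∎

### A3 Proofs of Results in Section 4

**Proof of Proposition 4.** Assume BAC. For finite $n$,
$$v_n^U(x,s)=G_n(x,\max\{s,b\})-\sum_{y=s}^{b-1}m_n(x,y).$$
If $v_{n-1}^U$ is continuous and concave in $x$, so is $G_n$. Each $m_n(\cdot,y)$ in the sum is continuous and convex, by (6) or because it vanishes. Induction shows that $v_n^U$ is continuous and concave.

By (A′), the myopic policy selects only levels between $a$ and $\max\{s,b\}$. Thus $v_n^U(\cdot,s)\to v_\infty^U(\cdot,s)$ uniformly on $X$, and both properties pass to the limit.

A refinement $P'$ has the same $L$ and $s^*$. Concave, positively homogeneous functions are superadditive, so for every $d$ and $s$,
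$$\sum_z v_{n-1}^U\big(xP(d,z),s\big)\ge\sum_{z,z'}Q(z\mid d,z')\,v_{n-1}^U\big(xP'(d,z'),s\big)=\sum_{z'}v_{n-1}^U\big(xP'(d,z'),s\big).$$
Induction on $n$ and passage to the limit complete the proof of (b).

Now suppose BAC fails, with $\bar xg_y=0$ and $\bar xq_\alpha>0$. By Lemma 1, $m_n(\bar x,y)\ge\beta\bar xq_\alpha>0$. However, if $s^*(e_i)=b$, then $m_n((1-t)\bar x+te_i,y)=0$ for all $t\in(0,1]$. So $v_n^U(\cdot,y)$ or $v_n^U(\cdot,y+1)$ is discontinuous at $\bar x$. This completes (a).

In a nondegenerate model $g_y$ has entries of both signs, so the hyperplane $xg_y=0$ meets the relative interior of $X$. Moving $\bar x$ slightly within the hyperplane, we may take it in the relative interior, where concave functions are continuous. Hence some $v_n^U(\cdot,s)$ is not concave. That is, there are $t\in(0,1)$ and $x=tx'+(1-t)x''$ with
$$v_n^U(x,s)<t\,v_n^U(x',s)+(1-t)\,v_n^U(x'',s).$$
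Consider the binary signal that takes its first value with probability $tx_i'/x_i$ in each state $i$ with $x_i>0$. It produces the posteriors $x'$ and $x''$ with probabilities $t$ and $1-t$. This proves (c). ∎

**Proof of Proposition 5.** By (A′), every arc has $a\le u\le y$. For feasibility take $\kappa=0$, and choose $\varepsilon_a,\varepsilon_{a+1},\dots\ge0$ in turn so that
$$(1-\beta)\varepsilon_y\ge\max_i g_y(i)+\beta\sum_{a\le u<y}\varepsilon_u.$$

Take any feasible solution. The left side of (8) is convex in $x$. The right side is affine on each of $\{x\in X:xg_y\le0\}$ and $\{x\in X:xg_y\ge0\}$, and the extreme points of these sets lie in $E_y$. So (8) holds on all of $X$.

Induction in (2), followed by passage to the limit, shows that both $D_n(x,y)$ and $m_n(x,y)$ are at most $\kappa_y(xg_y)^++\varepsilon_y$ for $x\in X$ and $y\in Y$. Thus $D_n(x,y)\le\varepsilon_y$ for $a\le y<s^*(x)$. For $y<a$ we have $D_n(x,y)=xg_y<0$. Hence $\rho_n\le\sum_y\varepsilon_y$, and Lemma 2 gives the bound.

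Assume AC. Then BAC holds. Every arc is preserving, since an index with $g_y(i)<0<q_\alpha(i)$ would violate AC at $e_i$. Fix $y\in Y$ and let $i$ minimize $g_y(i)$, so that $g_y(i)<0$. An arc $\alpha=(y,o,y)$ satisfies
$$\sigma(o,e_i)\,g_y(i)\le q_\alpha(i)\le\theta_\alpha\,g_y(i),$$
so $\theta_\alpha\le\sigma(o,e_i)$. The multipliers of the arcs from $y$ to itself therefore sum to at most one. We can thus solve
$$\kappa_y=1+\beta\sum_{\alpha=(y,o,u)\in\mathcal A_y}\theta_\alpha\kappa_u$$
with $\kappa\ge0$, in increasing order of $y$. Since $(xq_\alpha)^+\le\theta_\alpha(xg_y)^+$, these values satisfy (8) with $\varepsilon=0$. This also settles the class of Proposition 2(a).

In the class of Proposition 2(b), suppose the myopic policy is $n$-optimal. The proof of that result gives $m_k(x,y)=(xg_y)^+$ for all $k\ge1$ and $y\in Y$. With $\kappa=1$ and $\varepsilon=0$, the left side of (8) is therefore $D_n(x,y)$. It equals $xg_y$ when $xg_y\ge0$. Otherwise it is nonpositive, by the proof of Proposition 1(b). Hence $\varepsilon^*=0$. ∎

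### A4 Proof of the Result in Section 5

**Proof of Proposition 6.** Write $\partial$ for the forward difference in the inventory variable. Since $v_k^K(x,s)\le K+v_k^K(x,s')$ for $x\in X$ and $s\le s'$,
$$J_k^K(x,y')-J_k^K(x,y)\ge L(x,y')-L(x,y)-\beta K\qquad(y\le y').\tag{10}$$
By (10), an optimal finite horizon policy need not order when $s\ge b$, and need not order above a constant independent of $k$ and $x$. Following such a policy for $k$ periods and then acting myopically shows that $v_k^K\le v_\infty^K\le v_k^K+O(\beta^k)$ at each state. So $v_k^K\to v_\infty^K$.

For finite $k$, induction in (1) shows that $J_k^0$ is convex in $y$ and that $\partial v_k^0=(\partial J_k^0)^+$. For $K>0$ we have $\partial v_k^K\le(\partial J_k^K)^+$. Indeed, if ordering is optimal at $s$, the same level can be reached from $s+1$ at no greater cost. Otherwise, compare with not ordering at $s+1$. Since
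$$\partial J_{k+1}^K(x,y)=xg_y+\beta\sum_o\partial v_k^K\big(xP(o),y-d\big),$$
induction gives
$$\partial J_k^K\le\partial J_k^0\le\partial J_{k+1}^0.\tag{11}$$
These inequalities and the convexity of $J_k^0$ pass to the limit.

Assume (i). By Proposition 1 and Corollary 1, the myopic policy is optimal without reorder cost for all horizons up to $n$. Hence $J_n^0=G_n$, and $\partial J_n^0(x,y)=D_n(x,y)\le0$ for $y<s^*(x)$. By (11), $J_n^K(x,\cdot)$ is non-increasing up to $s^*(x)$. By (10), $J_n^K(x,y)\ge J_n^K(x,s^*(x))$ for $y\ge\overline S(x)$. This proves (ii).

Assume (ii). We have $0\le J_n^K-J_n^0\le K/(1-\beta)$. Also, $J_n^0(x,\cdot)$ is non-decreasing from $s^*(x)$ on, because $v_{n-1}^0$ is non-decreasing in $s$. For the minimizer $S$ in (ii),
$$J_n^0(x,s^*(x))\le J_n^0(x,S)\le\min_yJ_n^0(x,y)+\frac K{1-\beta}.$$
Letting $K\downarrow0$ shows that $s^*(x)$ minimizes $J_n^0(x,\cdot)$.

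By convexity and (11), $\partial J_k^0(x,y)\le0$ for $y<s^*(x)$ and every finite $k\le n$. For $y\ge s^*(x)$ we have $\partial J_k^0(x,y)\ge0$. The myopic action therefore attains the minimum in (1) at each such stage. Thus the myopic policy is $n$-optimal, by passage to the limit if $n=\infty$, and Proposition 1(b) gives (i). ∎
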